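# A Short Proof of NP-Completeness for Flow Control in Acyclic Networks with Uncontrollable Routings and Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Reveliotis and Bountourelis studied how quickly prescribed amounts of fluid can be passed through the nodes of a single-source acyclic network, when some nodes split their flow in fixed proportions and every node must wait for its children. They showed that the decision version is NP-complete, relying on the hardness of a preemptive scheduling problem. This paper gives a short proof directly from Vertex Cover. A graph with $n$ vertices, none isolated, and vertex cover number $\tau$ yields a network whose optimal time is exactly $2n+\tau$. The network has depth three, its requirements are 0 or 1, and its uncontrollable nodes split their flow in half. Membership in NP is proved in full, by an argument that also validates the authors' mixed integer programming formulation when its big-M constants are sufficiently large.

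## 1 Introduction

Fluid models replace the discrete jobs of a scheduling or routing problem by a divisible flow. This often turns a combinatorial problem into a linear program. Precedence constraints can prevent such a simplification, since one must still choose the order in which the tasks finish. At the same time, divisibility complicates hardness proofs, which must account for every way of sharing and interrupting the flow.

The problem considered here was introduced by Reveliotis and Bountourelis [1], as a relaxation of a sampling problem in disassembly planning. It has four features: (i) fluid enters an acyclic network at unit rate through a single source; (ii) some nodes route it as a controller wishes, and the others in fixed proportions; (iii) each node requires a given amount of fluid to pass through it; and (iv) fluid counts toward this amount only after all children of the node are completed. The goal is to complete every node as early as possible.

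The theorem that we set out to reprove is the NP-completeness of the decision version [1, Theorem 2]. The only earlier proof known to us is the original one. It quotes from [2] the hardness of preemptive scheduling on two unrelated machines under chain precedence constraints. It then simulates that problem with three kinds of subnetwork and a dumping node, and it converts flows back into schedules by first making them piecewise constant. The details of membership in NP are left to the reader.

Our proof starts from Vertex Cover and borrows a known pattern: each vertex gives two tasks that can be served together, and each edge gives two crossing precedence constraints. This pattern comes from the literature on precedence-constrained class sequencing [3, 4, 5] and typed loop fusion [6, 7], where tasks are indivisible. The use of an uncontrollable node to serve two tasks at once is from [1]. The present setting poses two obstacles: tasks are divisible, and the edges that impose precedence also carry fluid. Our contribution is a network in which one count of the fluid reaching the leaves disposes of both.

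The paper proceeds as follows. First, Section 2 defines the problem and describes its solutions by finitely many vectors, using the averaging idea of [1, Proposition 1]. Second, Section 3 deduces the other theorem of [1], the validity of a mixed integer programming (MIP) formulation with sufficiently large big-M constants. Finally, Section 4 proves NP-completeness. The hardness argument needs only the definitions, and membership in NP needs only Proposition 1. The sole external results used for the theorem are the NP-completeness of Vertex Cover [8] and the polynomial-time solvability of rational linear programs [9].

## 2 Problem definition and formulation

**Problem definition.** Let $G=(V,E)$ be an acyclic digraph with $N\ge 2$ nodes and a unique source $v_0$. Write $v^\bullet$ for the set of children of $v$, and $E^\bullet(v)$ for the set of edges leaving $v$. A node without children is a *leaf*. Each node is either controllable or uncontrollable, and has a requirement $\bar F(v)\ge 0$. Each uncontrollable non-leaf node $v$ has a probability distribution $d_v$ on $E^\bullet(v)$. All data are rational and encoded in binary.

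For $X\in\mathbb R^E$, let the *throughput* $q_v(X)$ be the sum of $X_e$ over the edges entering $v$, or over the edges leaving $v$ if $v=v_0$. Let $K$ be the cone of all $X\ge 0$ such that, at every non-leaf node $v$,

$$
\sum_{e\in E^\bullet(v)}X_e=q_v(X),\qquad
X_e=d_v(e)\,q_v(X)\ \text{ for all } e\in E^\bullet(v)\text{ if $v$ is uncontrollable}. \tag{1}
$$

For $X\in K$, summing the balance equations shows that the throughputs of the leaves add up to $q_{v_0}(X)$. Applying them in topological order shows that $q_{v_0}(X)=0$ forces $X=0$.

A *flow profile* is a measurable function $f:[0,\infty)\to K$ with $q_{v_0}(f(t))=1$ for all $t$. Working upward from the leaves, it determines two times for each node. The *activation time* is $a_v=\max_{w\in v^\bullet}c_w$, with $a_v=0$ for a leaf. The *completion time* is the least $c_v\ge a_v$ such that

$$
\int_{a_v}^{c_v}q_v(f(t))\,dt=\bar F(v), \tag{2}
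$$

and it is $\infty$ if there is no such finite time. Put $T(f)=\max_v c_v$ and $T^*=\inf_f T(f)$. Since fluid enters at unit rate, $T(f)$ is also the amount of fluid used.

These definitions follow the verbal statement and the MIP of [1], in which even a node with zero requirement waits for its children. Equation 5 of [1] can instead be read as declaring such a node completed at time 0. The proof of NP-completeness below also covers that reading: ignore the children of zero-requirement nodes when defining activation times and plans.

**A finite description of the solutions.** An ordering $w_1,\dots,w_N$ of $V$ is *admissible* if every node comes after its children. Let $\ell(m)$ be the largest index of a child of $w_m$, or 0 if there is none. A *plan* consists of an admissible ordering and vectors $X^1,\dots,X^N\in K$ such that

$$
\sum_{k=\ell(m)+1}^{m}q_{w_m}(X^k)=\bar F(w_m),\qquad m=1,\dots,N. \tag{3}
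$$

Its *cost* is $\sum_k q_{v_0}(X^k)$. One may think of $X^k$ as the fluid moved between the $(k-1)$-th and the $k$-th completion.

**Proposition 1.** *For every real $\Gamma$, there is a flow profile with $T(f)\le\Gamma$ if and only if there is a plan of cost at most $\Gamma$.*

*Proof.* Given such a profile, sort the nodes by completion time, breaking ties by a fixed admissible ordering. The result is admissible. Put $t_0=0$, $t_k=c_{w_k}$ and $X^k=\int_{t_{k-1}}^{t_k}f(t)\,dt$. By linearity, $X^k\in K$. Since $a_{w_m}=t_{\ell(m)}$, Equation 2 gives Equation 3. The cost is $t_N=T(f)$.

Conversely, given a plan, put $t_k=\sum_{h\le k}q_{v_0}(X^h)$ and

$$
f(t)=X^k/q_{v_0}(X^k)\qquad\text{for } t_{k-1}\le t<t_k. \tag{4}
$$

Use any routing from time $t_N$ on. The integral of $f$ over the $k$-th interval is $X^k$, even if the interval is empty, since then $X^k=0$. We claim that $c_{w_m}\le t_m$ for all $m$. If this holds for all smaller indices, then $w_m$ is activated by time $t_{\ell(m)}$. By Equation 3, it receives its whole requirement between that time and $t_m$, which proves the claim. Hence $T(f)\le t_N$, the cost of the plan. □

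For a fixed ordering, minimizing the cost is a linear program of polynomial size with a nonnegative objective. There are finitely many orderings. So, whenever $T^*$ is finite, a plan of minimum cost exists and its cost is $T^*$.

## 3 The MIP formulation

The MIP of [1] chooses the ordering and the vectors of a plan together. A *mode* is a proper subset $S\subset V$ that contains the children of each of its members. Let $L_k$ be the set of modes with $k$ elements. Let $A(S)=\{v\notin S: v^\bullet\subseteq S\}$ be the set of nodes that are activated but not completed in mode $S$. After the accumulation variables are substituted out, Equations 16–26 of [1] read

$$
\min\ \sum_S q_{v_0}(X^S) \tag{5}
$$

subject to

$$
\delta_S\in\{0,1\},\qquad
\sum_{S\in L_k}\delta_S=1\quad(0\le k<N),\qquad
\delta_S\le\sum_{S'\in L_{|S|-1},\ S'\subset S}\delta_{S'}\quad(S\neq\emptyset), \tag{6}
$$

$$
X^S\in K,\qquad q_{v_0}(X^S)\le M_S\,\delta_S\qquad\text{for every mode } S, \tag{7}
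$$

$$
\sum_{S:\ v\in A(S)}q_v(X^S)=\bar F(v)\qquad\text{for every } v\in V. \tag{8}
$$

For an admissible ordering, write $S_k=\{w_1,\dots,w_k\}$. As in [1], the constants $M_S\ge0$ must not restrict the optimum artificially. Precisely, call them *sufficiently large* if some plan of minimum cost satisfies $q_{v_0}(X^k)\le M_{S_{k-1}}$ for all $k$. This holds whenever all $M_S\ge T^*$.

**Theorem 1** (cf. [1, Theorem 1]). *Suppose that $T^*$ is finite and the constants $M_S$ are sufficiently large. Then the MIP of Equations 5–8 has optimal value $T^*$, and each of its optimal solutions gives an optimal flow profile through Equation 4.*

*Proof.* Equation 6 says exactly that the modes with $\delta_S=1$ form a chain $S_0\subset\dots\subset S_{N-1}$, that is, the initial segments of an admissible ordering. Equation 7 forces $X^S=0$ for all other modes. Put $X^k=X^{S_{k-1}}$. Since $w_m\in A(S_{k-1})$ if and only if $\ell(m)<k\le m$, Equation 8 becomes Equation 3. Thus the feasible solutions are the plans that obey the bounds $M_S$, and the objective is their cost. By hypothesis, the least such cost is $T^*$. The proof of Proposition 1 shows that Equation 4 turns a plan of that cost into an optimal profile. □

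Suitable constants are easy to compute. If $T^*$ is finite, each node $v$ with $\bar F(v)>0$ is reached from $v_0$ by a path whose prescribed fractions have a positive product $p_v$. Serving these nodes one at a time, in an admissible order, takes at most $\sum_v\bar F(v)/p_v$ time units. This sum can therefore be used for every $M_S$.

Two details differ from [1]. First, Equation 27 there divides the volume on an edge by the total outflow of its tail, which gives routing proportions. The flow rates are given by Equation 4 above. Second, the value $M_S=\sum_{v\in A(S)}\bar F(v)$ suggested there can be too small, as the next example shows.

**Example.** Let $v_0$ have one child, which is uncontrollable and sends $1/3$ of its flow to a leaf $x$ and $2/3$ to a leaf $z$. Let $\bar F(x)=1$, and let all other requirements be zero. Then $T^*=3$. Only the modes $\emptyset$ and $\{z\}$ have $x\in A(S)$, and the suggested constant is 1 for both. Together they can deliver only $2/3$ to $x$, so the MIP with these constants is infeasible.

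## 4 Complexity considerations

**Establishing NP-completeness.** The *decision version* of the problem asks, for a network and a rational $\Gamma$, whether some flow profile has $T(f)\le\Gamma$. A *vertex cover* of an undirected graph $H$ is a set of vertices meeting every edge, and $\tau(H)$ is the least size of such a set. Deciding whether $\tau(H)\le k$, given $H$ and $k$, is NP-complete [8].

**Theorem 2** (cf. [1, Theorem 2]). *The decision version of the flow control problem is NP-complete. It remains so when every directed path has at most three edges, every requirement is 0 or 1, and every uncontrollable node splits its flow equally between two children.*

*Proof.* The problem is in NP by Proposition 1. A certificate is an admissible ordering, and it is checked by solving the linear program for that ordering in polynomial time [9].

For hardness, let $H$ be a graph on $\{1,\dots,n\}$. We may assume that $H$ has at least one edge and no isolated vertex. Take a source $v_0$ and three nodes $u_i,x_i,y_i$ for each vertex $i$, as follows.

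| Node | Children | Routing | Requirement |
|---|---|---|---|
| $v_0$ | all $u_i$ and all $x_i$ | controllable | 0 |
| $u_i$ | $x_i$ and $y_i$ | one half to each | 0 |
| $y_i$ | $x_j$ for every neighbor $j$ of $i$ | controllable | 1 |
| $x_i$ | none | controllable (a leaf) | 1 |

This network has the stated form and is built in polynomial time. We show that its minimum completion time is

$$
T^*=2n+\tau(H). \tag{9}
$$

The theorem then follows by taking $\Gamma=2n+k$.

*From a cover to a flow.* Given a vertex cover $C$, use three stages, letting each $y_i$ forward its flow to any child.

1. For each $i\in C$, send one unit directly to $x_i$. This completes $x_i$.
2. For each $i\notin C$, send two units to $u_i$. All neighbors of $i$ lie in $C$, so $y_i$ is activated. This completes both $x_i$ and $y_i$.
3. For each $i\in C$, send two units to $u_i$. All leaves are now completed, so this completes $y_i$.

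The other nodes require no fluid, so all nodes are completed by time $2n+|C|$.

*From a flow to a cover.* Given any profile $f$ with $T(f)<\infty$, put

$$
C=\{\,i: c_{x_i}\le a_{y_i}\,\}.
$$

Consider an edge $\{i,j\}$ of $H$, labeled so that $c_{x_i}\le c_{x_j}$. Since $x_j$ is a child of $y_i$, we have $c_{x_j}\le a_{y_i}$, and so $i\in C$. Thus $C$ is a vertex cover.

Call fluid *surplus* if it enters a leaf that is already completed. Up to time $T(f)$ the leaves receive $T(f)$ units, of which exactly $T(f)-n$ are surplus.

Now fix $i$. During $[a_{y_i},c_{y_i}]$, one unit passes through $y_i$. This unit becomes surplus, because all children of $y_i$ are completed leaves. Since $y_i$ is fed only by $u_i$, which splits equally, another unit crosses the edge $(u_i,x_i)$ during the same interval. If $i\in C$, that unit is surplus too.

Over all $i$, these $n+|C|$ units enter the leaves along disjoint sets of edges, so no fluid is counted twice. Hence

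$$
T(f)\ \ge\ 2n+|C|\ \ge\ 2n+\tau(H), \tag{10}
$$

which proves Equation 9. □

**Consequences for the optimization problem.** The reduction uses only small numbers and determines the optimum exactly. This gives a strengthening of [1, Corollary 1].

**Corollary 1.** *The optimization problem is strongly NP-hard, even for the restricted networks of Theorem 2. Unless P = NP, it has no polynomial-time approximation scheme on these networks, where solutions are output as piecewise constant profiles with rational data.*

*Proof.* The first claim follows from Equation 9, since the data of the network are $0$, $1/2$ and $1$.

For the second, we use the fact that minimum vertex cover has no polynomial-time approximation scheme on graphs of maximum degree three, unless P = NP [10]. Such a graph, with isolated vertices removed, has $n\le4\tau(H)$, because every vertex outside a cover has a neighbor in it. Given a profile with $T(f)\le(1+\varepsilon)T^*$, we can compute the cover $C$ above in polynomial time. By Equations 9 and 10,

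$$
|C|\le T(f)-2n\le\tau(H)+\varepsilon\,(2n+\tau(H))\le(1+9\varepsilon)\,\tau(H).
$$

An approximation scheme for the flow problem would therefore give one for vertex cover on these graphs. □

## 5 Conclusion

The hardness of the flow control problem of [1] can be read off from the fluid that reaches completed leaves. In the network built from a graph $H$, the least possible amount of this fluid is $n+\tau(H)$. The count applies to arbitrary flow profiles, so it needs neither a normal form for solutions nor a hardness result from scheduling. Separately, integrating a profile between consecutive completions gives membership in NP and, for sufficiently large big-M constants, the validity of the MIP formulation.
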